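# Expectation Propagation and Free Probability: The Cost of Certifying Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) reduces to its cheap scalar version when the data matrix is asymptotically free of the site precisions. We ask how hard it is to verify this reduction for a given data matrix and all site precisions at once. Consider a Gaussian matrix of size $n$ and site precisions of relative spread $\delta$. The true error of the reduction vanishes as $n\to\infty$. We show that an error of order $\delta^k$ can be certified in time $\exp(n^{(k-4)/(k-2)}\,\mathrm{polylog}\,n)$ for $k\ge4$, and in polynomial time for $k=3$. For every $k\ge5$ we construct matrices with error of order at least $\delta^{k-1}$ that polynomials of degree $cn^{(k-4)/(k-2)}$ cannot tell from Gaussian ones. The same threshold governs the $k$th Marchenko–Pastur moment of all column submatrices. Thus freeness is cheap to certify up to order four and, by the low-degree criterion, no further.

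## I. Introduction

We consider a generalized linear model $p(w|y,X)\propto p(w)p(y|Xw)$ with a real $N\times K$ data matrix $X$. Diagonal EP [2], [3] assigns a *site precision* to each entry of $w$ and of $z=Xw$. From these it computes a *cavity precision* for each entry, at the price of a matrix inversion. Scalar EP keeps only two cavity precisions, one for $w$ and one for $z$.

Çakmak and Opper [1] explain the success of scalar EP by free probability. If suitable matrices built from $X$ are asymptotically free of the site precisions, then the cavity precisions are asymptotically constant. They test this conclusion numerically on a microarray matrix.

Such a test concerns one choice of site precisions. These change with the prior, the observations and the iteration, and they depend on $X$. A guarantee for the data matrix itself should therefore cover all of them. This leads to our question: *given $X$, how much computation does it take to certify that the cavity precisions are nearly constant, whatever the site precisions?*

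We answer it for Gaussian matrices, with an algorithm and a matching lower bound against polynomial tests. The cost depends on the number $k$ of diagonal matrices in the mixed moments that must be controlled. It is at most quasi-polynomial for $k\le4$. For $k=5$ the lower bound already requires degree $n^{1/3}$, where $n=N+K$.

### A. Related Works

For a fixed diagonal matrix, the local law behind [1] is known on the optimal scale for invariant ensembles [4]. Statements uniform over all diagonal matrices are due to Jekel and Kunnawalkam Elayavalli [5] for Haar conjugation, and to Jekel, Sandhu and Shi [6] for resolvents of Gaussian matrices. They show that a typical matrix is good, but checking a given one along these lines means searching an exponentially large net. We know of no earlier work on the complexity of this check.

The closest problem is certification of the restricted isometry property [7], [8]. As in [8], [9], we obtain a lower bound by planting a violation that is hard to detect. Those works plant a single vector. A perturbation of bounded rank does not affect asymptotic freeness, so we need a different construction.

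Our certificate uses the Kikuchi matrices of Wein, El Alaoui and Moore [10], applied to a sum of squares as in [11]. Its exponent is that of refuting random $k$-XOR with $n^2$ constraints [12]. There the coefficients are independent, whereas our $n^k$ coefficients are functions of only $n^2$ entries. We handle the dependence by a count in the spirit of graph matrix norm bounds [13]. Kikuchi lifts of graph polynomials also appear in recent work on tensor decomposition [14].

### B. Outline

Section II introduces certificates and low-degree tests. Section III defines the quantities to be certified. Section IV states the main result, and Section V describes the planted matrix. Section VI concludes. The proofs are in the Appendices.

## II. Certificates and Low-Degree Tests

Throughout, $n=N+K\to\infty$ and $N/K\to\alpha\in(0,\infty)$. We write $\dagger$ for transposition, $\mathrm{tr}$ for the unnormalized trace and $\|\cdot\|$ for the spectral norm. Let $\mathbb Q$ be the law of an $N\times K$ matrix with independent $\mathcal N(0,1/n)$ entries. "With high probability" (w.h.p.) means with probability tending to one.

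**Definition 1.** A *certificate* for a quantity $\Delta(X)$ is an algorithm whose output lies in $[\Delta(X),\infty]$ for **every** matrix $X$.

We count arithmetic operations, and we judge a certificate by its output under $\mathbb Q$.

Suppose that $\Delta(X)\ge b$ w.h.p. under another law $\mathbb P$. A certificate whose output under $\mathbb Q$ is below $b$ w.h.p. then distinguishes $\mathbb P$ from $\mathbb Q$. We say that *tests of degree $D$ fail* if
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|=o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$$
uniformly over polynomials $f(X)$ of degree at most $D$. This is standard evidence that distinguishing takes time $\exp(D/\mathrm{polylog}\,n)$ [8], [15]. It is not a lower bound against all algorithms, and the heuristic has known exceptions [16].

## III. The EP Variance Equations

Let $\Lambda_{1w}$ and $\Lambda_{1z}$ be positive diagonal matrices of site precisions, of sizes $K$ and $N$. As in [1], the diagonal matrices $\Lambda_{2w}$ and $\Lambda_{2z}$ of cavity precisions are defined by
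$$\frac1{(\Lambda_{1w}+\Lambda_{2w})_{ii}}=\Sigma_{ii},\qquad \frac1{(\Lambda_{1z}+\Lambda_{2z})_{ii}}=(X\Sigma X^\dagger)_{ii},\tag{1}$$
where $\Sigma\triangleq(\Lambda_{1w}+X^\dagger\Lambda_{1z}X)^{-1}$. Every positive choice of site precisions occurs in some model: take Gaussian factors with those precisions.

### A. The error of the scalar approximation

Fix $\kappa>1$ and let $0<\delta\le1/4$. The site precisions have *spread* $\delta$ if
$$\|\Lambda_{1s}/\lambda_s-I\|\le\delta,\qquad s\in\{w,z\},$$
for some scalars $\lambda_w,\lambda_z\in[1/\kappa,\kappa]$. Let $\mathrm{sd}(\Lambda)$ be the empirical standard deviation of the diagonal entries of $\Lambda$. Taking the supremum over all site precisions of spread $\delta$, we define
$$\Delta_\delta(X)\triangleq\sup\ \max\{\mathrm{sd}(\Lambda_{2w}),\mathrm{sd}(\Lambda_{2z})\}.$$
This is the worst case of the $L^2$ error studied in [1]. We set it to $\infty$ if $X$ has a zero row.

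### B. Moments of submatrices

Freeness from diagonal projections predicts that every column submatrix $X_S$, $S\subseteq[K]$, obeys a Marchenko–Pastur law. With $x=|S|/n$ and $y=N/n$, the predicted moments are
$$\mu_1=xy,\qquad \mu_j=(x+y)\mu_{j-1}+\sum_{i=1}^{j-2}\mu_i\mu_{j-1-i}\quad(j\ge2).\tag{2}$$
We define
$$\mathcal M_k(X)\triangleq\max_{S\subseteq[K]}\Big|\tfrac1n\mathrm{tr}(X_SX_S^\dagger)^k-\mu_k\Big|.$$

## IV. The Main Result

**Theorem 1.** *Fix $k\ge3$ and $\delta\in(0,1/4]$, and let*
$$\beta_k\triangleq\frac{k-4}{k-2},\qquad \ell\triangleq\lceil n^{\beta_k}\log^4n\rceil .$$

1) *There are certificates for $\Delta_\delta$ and $\mathcal M_k$ with running time $n^{O(\ell)}$. Under $\mathbb Q$, their outputs are w.h.p. at most $Ck(2\delta)^k$ and $o(1)$, respectively. Here $C$ depends only on $\alpha$ and $\kappa$.*

*If $k\ge5$, there are also a law $\mathbb P_k$ and a constant $c>0$, neither depending on $\delta$, with the following properties.*

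2) *Under $\mathbb P_k$, w.h.p. $\|X\|\le3$, $\Delta_\delta(X)\ge c\delta^{k-1}$ and $\mathcal M_k(X)\ge c$.*

3) *For large $n$, every polynomial $f(X)$ of degree at most $cn^{\beta_k}$ satisfies*
$$|\mathbb E_{\mathbb P_k}f-\mathbb E_{\mathbb Q}f|\le c^{-1}n^{2-k/2}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*Proof.* See Appendices A and B.

Since $k$ is arbitrary, item 1 shows that $\Delta_\delta(X)\to0$ in probability under $\mathbb Q$. What can be *certified* for small $\delta$ improves in steps:

| Certified error | Certified moments | Sufficient time | Tests for $\mathbb P_k$ fail up to degree |
|---|---|---|---|
| $O(\delta^3)$ | $3$ | polynomial | – |
| $O(\delta^4)$ | $4$ | quasi-polynomial | – |
| $O(\delta^5)$ | $5$ | $\exp(n^{1/3}\,\mathrm{polylog}\,n)$ | $cn^{1/3}$ |
| $O(\delta^6)$ | $6$ | $\exp(n^{1/2}\,\mathrm{polylog}\,n)$ | $cn^{1/2}$ |

Any certificate that gets below $c\delta^{k-1}$, or that certifies the $k$th moment, distinguishes $\mathbb P_k$ from $\mathbb Q$. So the exponent $\beta_k$ is optimal by the low-degree criterion for every $k\ge5$.

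The cost comes entirely from uniformity. For any single choice of site precisions, (1) is evaluated in cubic time.

## V. The Planted Data Matrix

Let $m=\lfloor\min(N,K)/k\rfloor$. Choose disjoint sets of rows $\mathsf R_1,\dots,\mathsf R_k$ and of columns $\mathsf C_1,\dots,\mathsf C_k$, each of size $m$, with indices modulo $k$. For $Y\sim\mathbb Q$, write the polar decompositions of $2k$ blocks as
$$Y[\mathsf R_j,\mathsf C_j]=H_jU_j,\qquad Y[\mathsf R_j,\mathsf C_{j+1}]=H_j'U_jO_j.\tag{3}$$
Here $H_j,H_j'$ are positive definite and $U_j,O_j$ are Haar orthogonal. By orthogonal invariance, these matrices are independent of one another and of the remaining entries of $Y$.

Now draw independent $m\times m$ diagonal matrices $Z_1,\dots,Z_k$ of uniform signs. In (3), replace $O_k$ by the solution of
$$Z_1O_1Z_2O_2\cdots Z_kO_k=I.\tag{4}$$
We let $\mathbb P_k$ be the law of $X=(Y+Y')/\sqrt2$, where $Y$ is the modified matrix and $Y'\sim\mathbb Q$ is independent noise. Without the replacement, $X$ would have law $\mathbb Q$.

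Random sign matrices serve in [1] as a probe of freeness. Here they hide its failure: each $O_j$ is still Haar, and the relation (4) involves all $k$ sign matrices. The noise keeps this relation from holding exactly in the observed matrix.

## VI. Summary and Outlook

We have given a hierarchy of certificates for the scalar approximation in EP, and planted matrices that match its exponents. For a Gaussian data matrix the approximation is asymptotically exact. Yet certifying an error below $c\delta^4$ solves a detection problem for which tests of degree $cn^{1/3}$ fail.

The lower bound is proved for polynomial tests only. A reduction from a standard problem, or a lower bound for the sum-of-squares hierarchy, remains open. We also leave open whether order four can be certified in polynomial time.

## Appendix A. Proof of Theorem 1: Preliminaries

The letters $C,c$ denote positive constants independent of $n$, and $n$ is large. For a square matrix $W$ of size at most $n$, let $|W|^2\triangleq\frac1n\sum_iW_{ii}^2$. Our choice of $\ell$ gives
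$$\varepsilon_n\triangleq\frac1n\Big(\frac n\ell\Big)^{k/2-1}\log^{k/2}n\le(\log n)^{4-3k/2}\to0.$$

### A. A bound for products of independent matrices

**Lemma 1.** *Fix $L\ge2$. Let $A_1,\dots,A_L$ be independent matrices with independent $\mathcal N(0,1/n)$ entries and at most $n$ rows and columns, such that*
$$W=A_1D_1A_2\cdots D_{L-1}A_L$$
*is square. Suppose that $d\le k-1$ of the diagonal matrices $D_i$ consist of distinct sign variables and that the others are identities. Then there is a random $\xi\ge0$ with $\mathbb E\xi\le C\varepsilon_n$ such that $\xi-|W|^2$, as a function of the signs, is a sum of squares of polynomials of degree at most $\ell$ in each $D_i$.*

*Proof.* For $d=0$ take $\xi=|W|^2$, whose mean is at most $1/n$. Now let $d\ge1$ and $h=d+1$.

*Step 1: a Kikuchi matrix.* A *path* is a sequence of indices $x=(x_0,\dots,x_L)$ with $x_L=x_0$. Its weight is $w(x)=\prod_i\sqrt n\,(A_i)_{x_{i-1}x_i}$. We call $x_i$ its vertex in *layer* $i$, identifying layers $0$ and $L$. Layer $i$ is *active* if $D_i$ consists of variables. Then
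$$n^{L+1}|W|^2=\sum_{x,y:\,x_0=y_0}w(x)w(y)\prod_{i\text{ active}}(D_i)_{x_ix_i}(D_i)_{y_iy_i}.\tag{5}$$

For $a,b\in[n]$, define a matrix $E(a,b)$ indexed by the $\ell$-subsets of $[n]$, which "removes $a$ and inserts $b$". Its $(S,S')$ entry vanishes unless $a\in S$ and $S'=(S\setminus\{a\})\cup\{b\}$. In that case the entry is $1$ for $a\ne b$ and $(n-\ell)/(n-1)$ for $a=b$. Note that $E(a,b)^\dagger=E(b,a)$.

For a sign vector $z$, the unit vector with entries $\psi_S=\binom n\ell^{-1/2}\prod_{a\in S}z_a$ satisfies
$$\psi^\dagger E(a,b)\psi=\rho z_az_b,\qquad \rho=\frac{\ell(n-\ell)}{n(n-1)}\ge\frac{\ell}{2n}.$$
Set
$$\mathcal K=\sum_{x,y:\,x_0=y_0}w(x)w(y)\bigotimes_{i\text{ active}}E_i,$$
where $E_i$ is $E(x_i,y_i)$ and $E(y_i,x_i)$ *alternately* along the active layers.

Pad the sign vectors with ones to length $n$, and let $\Psi$ be the tensor product of their vectors $\psi$. Then (5) equals $\rho^{-d}\Psi^\dagger\mathcal K\Psi$. Since $\|\mathcal K\|I-(\mathcal K+\mathcal K^\dagger)/2$ is positive semidefinite, we may take
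$$\xi=n^{-L-1}\rho^{-d}\|\mathcal K\|.\tag{6}$$

*Step 2: counting vertices.* Let $q=\lceil\ell\log n\rceil$, so that $\ell\le q\le n$. Expand a diagonal entry of $\mathbb E(\mathcal K\mathcal K^\dagger)^q$. All terms are nonnegative, so for an upper bound we may enlarge each $A_i$ to size $n\times n$. By symmetry, we may then assume that the initial set in each active layer is $[\ell]$.

A term is a sequence of $2q$ steps, each a pair $(x,y)$. It is at most the expectation of the product of its $4q$ weights. It vanishes unless the removals and insertions can be performed in order and every edge, that is, every entry of every $A_i$, occurs an even number of times. Call such a sequence *admissible*.

In a given step, call a vertex *fresh* if it has not occurred in its layer in an earlier step and, for an active layer, lies outside $[\ell]$. A removed vertex is never fresh. Let $u_i$ be the total number of fresh vertices in layer $i$, and $u=\sum_{i=0}^{L-1}u_i$. We claim that
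$$u\le(2L-h)q.\tag{7}$$

Fix a step. Let $f_i$ be the number of distinct fresh vertices among $x_i,y_i$. Let $e_i$ be the number of distinct, previously unused edges among $(x_{i-1},x_i)$ and $(y_{i-1},y_i)$. An edge with a fresh endpoint is unused, so
$$e_i\ge\max(f_{i-1},f_i).\tag{8}$$
The sum of $e_i$ over all steps is at most $2q$, since each edge occurs at least twice. In particular $u_i\le2q$.

Call layer $0$ and the active layers *special*. There are $h$ of them, and $f_i\le1$ in each. For consecutive special layers $a<b$, allowing $b=L$, we show that
$$\sum_{i=a}^bf_i\le\sum_{i=a+1}^be_i.\tag{9}$$

- Suppose $f_j=0$ for some $j\in[a,b]$. In (8), bound each $e_i$ using the endpoint farther from $j$. This gives (9).
- Suppose $f_j=2$ for some $j\in(a,b)$. Use the endpoint nearer to $j$. The right side of (9) is then at least $2+\sum_{a<i<b}f_i$, which suffices.
- Otherwise all $f_i=1$, and we need one $e_i$ equal to $2$. At least one end is active. By symmetry, let it be $a$, with $y_a$ removed and hence not fresh. At the other end $y_b$ is fresh, either by alternation or because $x_L=y_L$. Take the first $i>a$ with $y_i$ fresh. Then $x_{i-1}$ is fresh and $y_{i-1}$ is not. The two edges into layer $i$ are therefore distinct, and each has a fresh endpoint. Thus $e_i=2$.

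Summing (9) over all steps and all $h$ intervals gives $u+\sum_{i\text{ special}}u_i\le2qL$. Adding $\sum_{i\text{ not special}}u_i\le2q(L-h)$ proves (7).

*Step 3: comparison with a small matrix.* Group the admissible sequences into classes under relabeling of the fresh vertices in each layer. The expected product of weights is constant on a class, and a class has at most $n^u$ members. Since $\ell\le q$ and $u_i\le2q$, it also has at least $q^u$ relabelings with all labels in $[5q]$.

These relabelings are distinct terms in the nonnegative expansion of $\mathbb E\hat Q^{2q}$, where
$$\hat Q=\sum_a(\hat A_1\cdots\hat A_L)_{aa}^2$$
and the $\hat A_i$ are independent $5q\times5q$ standard Gaussian matrices. As $\mathcal K$ has at most $n^{d\ell}$ rows, (7) gives
$$\mathbb E\,\mathrm{tr}(\mathcal K\mathcal K^\dagger)^q\le n^{d\ell}(n/q)^{(2L-h)q}\,\mathbb E\hat Q^{2q}.$$

Given $\hat A_2,\dots,\hat A_L$, the diagonal entries in $\hat Q$ are independent centered Gaussians of variance at most $\prod_{i\ge2}\|\hat A_i\|^2$. Both a $\chi^2_{5q}$ variable and $\|\hat A_i\|^2$ have $L^{2q}$ norm at most $Cq$. Hence $\mathbb E\hat Q^{2q}\le(Cq)^{2qL}$.

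Taking $2q$th roots gives $\mathbb E\|\mathcal K\|\le Cn^L(q/n)^{h/2}$. By (6) and $h\le k$,
$$\mathbb E\xi\le\frac Cn\Big(\frac n\ell\Big)^{h/2-1}\log^{h/2}n\le C\varepsilon_n.\qquad\blacksquare$$

### B. A computable seminorm

In this subsection $Z_1,\dots,Z_{k-1}$ are $n\times n$ diagonal matrices of sign variables. We use the usual sum-of-squares relaxation. Consider the linear functionals $\mathcal L$ on polynomial functions of the signs of degree at most $2k\ell$ such that $\mathcal L(1)=1$ and $\mathcal L(p^2)\ge0$ whenever $\deg p\le k\ell$. For a matrix $W$ whose entries have degree less than $k$, define
$$|W|_\ell\triangleq\max_{\mathcal L}\ \mathcal L(|W|^2)^{1/2}.$$

This is a maximum of seminorms, hence a seminorm. Point evaluations are allowed as $\mathcal L$, so $|W|_\ell$ bounds $|W|$ for every choice of signs. If $W$ is affine in each $Z_j$, convexity extends this bound to all real diagonal matrices with $\|Z_j\|\le1$.

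The square of $|W|_\ell$ is the value of a semidefinite program of size $n^{O(\ell)}$. Its variables, the moments of $\mathcal L$, lie in $[-1,1]$, and the identity moment matrix is strictly feasible. So the ellipsoid method computes an upper bound on $|W|_\ell$, accurate to $1/n$, in time $n^{O(\ell)}$.

Let $\Pi_w$ and $\Pi_z$ project onto the first $K$ and the last $N$ coordinates, and put
$$J=\begin{pmatrix}0&X^\dagger\\-X&0\end{pmatrix}.$$
For a differentiable matrix function $F$ of $J$, define the residual of Gaussian integration by parts,
$$\mathcal R[F]\triangleq JF-\mathbb E'[J'\,\partial_{J'}F].$$
Here $J'$ is built from an independent $X'\sim\mathbb Q$, the expectation $\mathbb E'$ is over $X'$, and $\partial_{J'}$ is the directional derivative. The residual is defined for every $X$.

A *word* is a function
$$F=\Pi_sJ^{p_0}Z_1J^{p_1}\cdots Z_jJ^{p_j},\qquad 0\le j\le k-1,\quad p_i\ge0,\quad s\in\{w,z\}.$$
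The coefficients of its residual are explicit polynomials in $X$.

**Lemma 2.** *For every fixed word $F$, we have $\mathbb E_{\mathbb Q}|\mathcal R[F]|_\ell\le C\varepsilon_n^{1/2}$.*

*Proof.* The matrix $JF$ has a single nonzero block. If that block is off-diagonal, the seminorm is zero. Otherwise write the block as $T(X,\dots,X)$, where $T$ is multilinear with one slot for each factor $J$.

For a partial pairing $\pi$ of the slots, obtain $T_\pi$ by inserting an independent copy of $X$ into both slots of each pair and averaging over these copies. Wick's formula [17, Ch. 3] reads
$$T(X,\dots,X)=\sum_\pi{:}T_\pi{:},$$
where ${:}T_\pi{:}$ denotes $T_\pi(X,\dots,X)$ with products of entries replaced by Wick products. Apply the same formula to the term subtracted in $\mathcal R[F]$. It yields exactly those $\pi$ in which the first slot is paired. Hence
$$\mathcal R[F]=\sum_{\pi:\ \text{first slot unpaired}}{:}T_\pi{:}\,.$$

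Suppose $T_\pi$ has $p$ slots, and write $X=p^{-1/2}(X_1+\dots+X_p)$ with independent $X_i\sim\mathbb Q$. A product of independent centered Gaussians equals its Wick product, and conditional expectation acts factor by factor on Wick products [17, Ch. 4]. Thus
$${:}T_\pi{:}=p^{p/2}\,\mathbb E[T_\pi(X_1,\dots,X_p)\mid X].$$
By Jensen's inequality, it suffices to bound $\mathbb E|T_\pi(X_1,\dots,X_p)|_\ell^2$ by $C\varepsilon_n$.

Since $\mathbb EX_{ab}X_{a'b'}=n^{-1}\mathbf 1\{a=a',b=b'\}$, each pair contributes a factor $1/n$, cuts the chains of matrix indices in two places and reconnects them. This adds at most one closed chain. Therefore
$$T_\pi(X_1,\dots,X_p)=\gamma\,W_0\prod_{l\ge1}\tfrac1n\mathrm{tr}W_l,\qquad|\gamma|\le1.$$
The $W_l$ are products of the $X_i$ or their transposes and of diagonal blocks of the $Z_j$. Each $X_i$ and each $Z_j$ occurs once in total.

The open chain $W_0$ begins with the first slot and occupies a diagonal block, so it has at least two Gaussian factors. Sign matrices at its end do not affect $|W_0|^2$. Hence Lemma 1 applies to $W_0$, with products of adjacent $Z_j$ substituted for the $D_i$.

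For a closed chain we have
$$\big(\tfrac1n\mathrm{tr}W_l\big)^2\le\tfrac1n\|W_l\|_F^2\le\prod_{X_i\text{ in }W_l}\|X_i\|^2.$$
Both differences are sums of squares of polynomials of degree at most one in each $Z_j$. For the first this is Cauchy–Schwarz. For the second, remove the factors one at a time, using $Z_j^2=I$.

Multiplying these inequalities and that of Lemma 1 preserves the sum-of-squares property, with polynomials of degree at most $\ell$ in each $Z_j$. Consequently $|T_\pi|_\ell^2\le\xi\prod\|X_i\|^2$, the product running over the matrices in closed chains. These are independent of $\xi$, and $\mathbb E\|X_i\|^2\le C$. ∎

### C. A hidden relation among Haar matrices

**Lemma 3.** *Let $k\ge5$. Let $\mathbb E_0$ refer to independent Haar matrices $O_1,\dots,O_k\in O(m)$, and $\mathbb E_1$ to the law in which $O_k$ is instead given by (4). There is $c>0$ such that, for large $m$, every polynomial $f(O_1,\dots,O_k)$ of degree at most $D=\lfloor cm^{\beta_k}\rfloor$ satisfies*
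$$|\mathbb E_1f-\mathbb E_0f|\le Cm^{2-k/2}\sqrt{\mathrm{Var}_0f}.$$

*Proof.* We use Weyl's construction [18, §19.5]. For a partition $\nu$ of $t\le D\le m/2$, the traceless tensors in the image of its Young symmetrizer on $(\mathbb R^m)^{\otimes t}$ form an absolutely irreducible representation $\pi_\nu$ of $O(m)$. These representations are pairwise inequivalent, and they include all constituents of the tensor powers of order at most $D$.

Let $d_\nu$ be the dimension of $\pi_\nu$. The average $P_\nu$ of $\pi_\nu(Z)$ over sign matrices is an orthogonal projection. Let $p_\nu$ be its rank.

The first computation is a variant of Frobenius' character formula. On polynomials in $O_k$ of degree at most $D$, evaluation at $g$ equals Haar integration against $\sum_{|\nu|\le D}d_\nu\,\mathrm{tr}\,\pi_\nu(g^{-1}O_k)$. Take $g^{-1}=Z_1O_1\cdots O_{k-1}Z_k$ and average over the signs. This gives $\mathbb E_1f=\mathbb E_0[f\varphi]$, with
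$$\varphi=\sum_{|\nu|\le D}d_\nu\,\mathrm{tr}\big(P_\nu\pi_\nu(O_1)\cdots P_\nu\pi_\nu(O_k)\big).$$
By Schur orthogonality the summands are orthogonal, and
$$\mathbb E\big(\mathrm{tr}A\pi_\nu(O)\big)^2=\frac{\|A\|_F^2}{d_\nu},\qquad \mathbb E\|A\pi_\nu(O)B\|_F^2=\frac{\|A\|_F^2\|B\|_F^2}{d_\nu}.$$
Therefore $\mathbb E_0\varphi=1$ and
$$\mathrm{Var}_0\varphi=\sum_{1\le|\nu|\le D}d_\nu^2\,(p_\nu/d_\nu)^k.\tag{10}$$

To bound $p_\nu/d_\nu$, split $(\mathbb R^m)^{\otimes t}$ according to the multiset of indices. Each piece is a quotient of the regular representation of the symmetric group. So the symmetrizer has rank at most $f_\nu$ on it, where $f_\nu$ is its rank on the regular representation.

If the indices are distinct, the rank equals $f_\nu$ and the piece is traceless. Thus $d_\nu\ge f_\nu\binom mt$. Invariance under sign matrices requires every index to have even multiplicity. Hence $p_\nu=0$ for odd $t$, and for even $t$,
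$$\frac{p_\nu}{d_\nu}\le\binom{m+t/2-1}{t/2}\Big/\binom mt\le\Big(\frac{4et}m\Big)^{t/2}.$$

The matrix coefficients of the $\pi_\nu$ with $|\nu|=t$ are linearly independent homogeneous polynomials of degree $t$ in $m^2$ variables. Thus $\sum_{|\nu|=t}d_\nu^2\le(2em^2/t)^t$. It follows that (10) is at most $\sum_{t=2}^Db_t^t$, where
$$b_t=2e(4e)^{k/2}\,t^{k/2-1}m^{2-k/2}.$$
For small $c$ we have $b_t\le1/2$ for all $t\le D$. Then $\mathrm{Var}_0\varphi\le\sum_t2^{2-t}b_t^2\le Cm^{4-k}$, and Cauchy–Schwarz completes the proof. ∎

## Appendix B. Proof of Theorem 1

### A. Proof of item 1

The certificates first check that $\|X\|\le3$ and that every row has squared norm at least $K/(2n)$. If not, they output $\infty$. Under $\mathbb Q$ both conditions hold w.h.p.; indeed $\|X\|\le\sqrt2+o(1)$. The estimates below hold for every $X$ that passes the check. Unprimed constants depend only on $\alpha$ and $\kappa$.

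*Step 1: reduction to a residual.* Let $\Gamma=\Lambda_{1w}\oplus\Lambda_{1z}^{-1}$ and $G=(\Gamma+J)^{-1}$. Since $J$ is antisymmetric, $\|G\|\le C$. The diagonal blocks of $G$ are
$$G_{ww}=\Sigma,\qquad G_{zz}=(\Lambda_{1z}^{-1}+X\Lambda_{1w}^{-1}X^\dagger)^{-1}=\Lambda_{1z}-\Lambda_{1z}X\Sigma X^\dagger\Lambda_{1z}.$$
In particular $G_{ii}\ge c$. As in [1], equation (1) becomes
$$1/G_{ii}=\Gamma_{ii}+\Omega_{ii},\qquad\Omega=\Lambda_{2w}\oplus\Lambda_{2z}^{-1}.$$

We have $\partial_{J'}G=-GJ'G$. Computing Gaussian second moments gives, in spectral norm,
$$\mathbb E'[J'GJ']=-\omega+O(1/n),\qquad\omega=\tfrac1n\mathrm{tr}(G_{zz})\,\Pi_w+\tfrac1n\mathrm{tr}(G_{ww})\,\Pi_z.$$
Hence $\mathcal R[G]=I-(\Gamma+\omega)G+O(1/n)$, and
$$\mathcal R[G]_{ii}=(\Omega_{ii}-\omega_{ii})G_{ii}+O(1/n).$$

The matrix $\omega$ is scalar on each block, and $\omega_{ii}\ge c$. If $x_i^\dagger$ is the $i$th row of $X$, the Sherman–Morrison formula gives
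$$1/(\Lambda_{2z})_{ii}=x_i^\dagger\big(\Sigma^{-1}-(\Lambda_{1z})_{ii}x_ix_i^\dagger\big)^{-1}x_i\ge c.$$
So taking reciprocals in the $z$ block costs only a constant factor. We obtain
$$\max_s\mathrm{sd}(\Lambda_{2s})\le C|\mathcal R[G]|+C/n.\tag{11}$$

*Step 2: reduction to words.* Write $\Gamma=\Gamma_0(I+2\delta a)$, where $\Gamma_0=\lambda_w\Pi_w+\lambda_z^{-1}\Pi_z$ and $a$ is diagonal with $\|a\|\le1$. Put $\tau=\sqrt{\lambda_z/\lambda_w}\le\kappa$ and $G_0=(I+\tau J)^{-1}$, so that $\|G_0\|\le1$. Then
$$G=\Gamma_0^{-1/2}\sum_{j\ge0}(-2\delta)^jG_0(aG_0)^j\;\Gamma_0^{-1/2}.\tag{12}$$

Define $\|F\|_*=\|F\|+\sup_{\|J'\|\le1}\|\partial_{J'}F\|$, evaluated at the given $J$. This quantity is submultiplicative, and $|\mathcal R[F]|\le C\|F\|_*$. The product rule gives $\|G_0(aG_0)^j\|_*\le1+(j+1)\kappa$. Since $2\delta\le1/2$, the terms of (12) with $j\ge k$ contribute at most $Ck(2\delta)^k$ in $\|\cdot\|_*$.

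In the remaining terms, substitute
$$G_0=b\,(I-\tau J)\sum_{i\ge0}\big((1-b)I+b\tau^2J^2\big)^i,\qquad b=\frac1{1+9\kappa^2}.$$
The matrix raised to the power $i$ is symmetric with spectrum in $[0,1-b]$. So the series converges in $\|\cdot\|_*$, uniformly in $n$, $X$ and $\tau$. Truncate it so that the additional error in (12) is at most $(2\delta)^k$.

What remains is a linear combination of words from a finite list $\mathcal F$, evaluated at $Z_1=\dots=Z_{k-1}=a$. The absolute values of its coefficients sum to at most a constant. This constant and $\mathcal F$ depend only on $k,\delta,\kappa$. By (11),
$$\Delta_\delta(X)\le Ck(2\delta)^k+\frac Cn+C'\max_{F\in\mathcal F}|\mathcal R[F]|_\ell.$$
The certificate outputs the right side, using the computed upper bounds on the seminorms. This takes time $n^{O(\ell)}$. By Lemma 2, the last term tends to zero in probability under $\mathbb Q$.

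*Step 3: moments.* Let $a$ be the coordinate projection onto $S\subseteq[K]$, and let $\hat\mu_j=\frac1n\mathrm{tr}(X_SX_S^\dagger)^j$. For $1\le j\le k$, evaluate the word $F_j=\Pi_zJZ_1J^2\cdots Z_{j-1}J^2$ with all $Z_i=a$. Then $\frac1n\mathrm{tr}(aJF_j)=(-1)^j\hat\mu_j$.

In the subtracted part of $(-1)^j\frac1n\mathrm{tr}(a\mathcal R[F_j])$, the first factor $X^\dagger$ is paired with a later factor. Pairing it with the $(i+1)$th factor $X$, for $0\le i<j$, gives $\hat\mu_i\hat\mu_{j-1-i}$. Here a first factor $\hat\mu_0$ means $N/n$ and a second factor $\hat\mu_0$ means $|S|/n$. Pairing it with another $X^\dagger$ gives $O(1/n)$.

Thus the $\hat\mu_j$ satisfy (2) up to errors $|\mathcal R[F_j]|_\ell+O(1/n)$. They are bounded, so induction on $j$ gives
$$\mathcal M_k(X)\le C''\Big(\max_{j\le k}|\mathcal R[F_j]|_\ell+\frac1n\Big).$$
This is the second certificate, and Lemma 2 applies again. ∎

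### B. Proof of item 2

We use the notation of Section V. Constants may now depend on $k$, but not on $\delta$.

Planting changes one block of $Y$ by a matrix of norm at most $2\|H_k'\|$, which is w.h.p. at most $4\sqrt{m/n}+o(1)$. Since $m/n\le1/10$, we have $\|X\|\le3$ w.h.p. Also $\mathrm{tr}Z_j=o(n)$ w.h.p.

*Step 1: a nonvanishing mixed moment.* Put $X_j=X_{\mathsf C_j}$ and $B_j=X_jZ_jX_j^\dagger$. Define
$$\Theta=\frac1n\sum_\sigma\mathrm{tr}\big(B_1B_{\sigma(2)}\cdots B_{\sigma(k)}\big),$$
where $\sigma$ runs over the permutations of $\{2,\dots,k\}$. We show that $\Theta\ge c$ w.h.p.

By orthogonal invariance, $\mathbb EH_j=\mathbb EH_j'=rI$ for a scalar $r$. The inequality $\mathrm{tr}H_j\ge\mathrm{tr}(H_j^2)/\|H_j\|$ shows that $r\ge c$.

Condition on all $U_j,O_j,Z_j$. The $X_j$ are then independent, and so are the row blocks of each $X_j$. Up to an error of norm $|\mathrm{tr}Z_j|/n$, the conditional mean of $B_j$ is supported on the rows and columns in $\mathsf R_{j-1}\cup\mathsf R_j$. Its $(\mathsf R_{j-1},\mathsf R_j)$ block is
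$$\tfrac12r^2\,U_{j-1}O_{j-1}Z_jU_j^\dagger.$$
Consecutive factors must share a row block to contribute. So only the cyclic order $1,2,\dots,k$ and its reverse remain, and they use only the displayed blocks or their transposes. By (4), the conditional mean of $\Theta$ is $2(r^2/2)^km/n+o(1)$.

The map $A\mapsto(AA^\dagger)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [19]. Conditionally, $X$ is therefore an $O(1)$-Lipschitz function of independent $\mathcal N(0,1/n)$ variables. The gradient of $\Theta$ in $X$ has Frobenius norm at most $Cn^{-1/2}\|X\|^{2k-1}$, and $\|X\|$ has bounded conditional moments. The Gaussian Poincaré inequality bounds the conditional variance of $\Theta$ by $C/n^2$. Thus $\Theta\ge c$ w.h.p.

*Step 2: submatrices.* For $\epsilon\in\{\pm1\}^k$, let $S_\epsilon$ consist, for each $j$, of the columns in $\mathsf C_j$ at which $Z_j$ has the entry $\epsilon_j$. Then
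$$X_{S_\epsilon}X_{S_\epsilon}^\dagger=\tfrac12\sum_j\big(X_jX_j^\dagger+\epsilon_jB_j\big).$$
Hence the average over $\epsilon$ of $\epsilon_1\cdots\epsilon_k\,\frac1n\mathrm{tr}(X_{S_\epsilon}X_{S_\epsilon}^\dagger)^k$ equals $k2^{-k}\Theta$. All the sets have size $km/2+o(n)$, so the same signed average of their predicted moments is $o(1)$. Therefore $\mathcal M_k(X)\ge k2^{-k}\Theta-o(1)$.

*Step 3: cavity precisions.* Regard $Z_j$ as a $K\times K$ matrix supported on $\mathsf C_j$. Take
$$\Lambda_{1z}=uI,\qquad\Lambda_{1w}=I+\sum_{j=2}^ks_jZ_j,\qquad g(u,s)=\tfrac1n\mathrm{tr}(Z_1\Lambda_{2w}).$$
Let $M=X^\dagger X$, and let the subscript $-i$ denote deletion of index $i$. The Schur complement formula gives
$$(\Lambda_{2w})_{ii}=uM_{ii}-u^2M_{i,-i}\big((\Lambda_{1w}+uM)_{-i,-i}\big)^{-1}M_{-i,i}.\tag{13}$$

Allow complex $s_j$ with $|s_j|\le1/2$, and complex $u$ in the $1/36$-neighborhood $\mathcal U$ of $[0,\kappa]$. Since $\|M\|\le9$, the matrix inverted in (13) has Hermitian part at least $I/4$. So (13) and $g$ are analytic and bounded by $C$ on this domain.

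The coefficient of $u^k$ in (13) is $(-1)^{k-1}$ times a product of $k$ factors $M$ separated by $k-1$ factors $\Lambda_{1w}^{-1}$. Each entry of $\Lambda_{1w}^{-1}$ depends on at most one $s_j$. To obtain the monomial $s_2\cdots s_k$, each of these $k-1$ factors must therefore contribute a different $-s_jZ_j$. Deleting $i\in\mathsf C_1$ does not affect those terms. Hence the coefficient of $u^ks_2\cdots s_k$ in $g$ is exactly $\Theta$.

Let $g_*(u)$ be the coefficient of $s_2\cdots s_k$ in $g$. It is analytic and bounded by $C$ on $\mathcal U$, and its $k$th Taylor coefficient at zero is at least $c$. Every such function satisfies $\max_{[1,\kappa]}|g_*|\ge c'$, with $c'>0$ depending only on these bounds, $k$ and $\kappa$. Otherwise Montel's theorem would produce a nonzero analytic function on $\mathcal U$ that vanishes on $[1,\kappa]$.

Fix a maximizing $u\in[1,\kappa]$. Cauchy's estimates give
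$$2^{-(k-1)}\sum_{\epsilon\in\{\pm1\}^{k-1}}\epsilon_2\cdots\epsilon_k\,g(u,\delta\epsilon)=\delta^{k-1}g_*(u)+O(\delta^{k+1}).$$
The site precisions in this sum have spread $\delta$. Subtracting the mean from $\Lambda_{2w}$ shows that
$$|g(u,\delta\epsilon)|\le\Delta_\delta(X)+C|\mathrm{tr}Z_1|/n.$$
Consequently
$$\Delta_\delta(X)\ge c'\delta^{k-1}-C\delta^{k+1}-o(1).$$
This proves the claim for $\delta$ below a constant. Since $\Delta_\delta$ is nondecreasing in $\delta$, it holds for all $\delta\le1/4$ after decreasing $c$. ∎

### C. Proof of item 3

Average $f(X)$ over all ingredients of $X$ other than $O_1,\dots,O_k$. Those ingredients have the same law under $\mathbb Q$ and $\mathbb P_k$ and are independent of the $O_j$. Since $X$ is affine in the $O_j$, the result is a polynomial $\bar f(O_1,\dots,O_k)$ with $\deg\bar f\le\deg f$. It satisfies
$$\mathbb E_0\bar f=\mathbb E_{\mathbb Q}f,\qquad\mathbb E_1\bar f=\mathbb E_{\mathbb P_k}f,\qquad\mathrm{Var}_0\bar f\le\mathrm{Var}_{\mathbb Q}f.$$
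As $m$ is of order $n$, Lemma 3 gives the claim. ∎
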